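\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\nm}{n_{\mathrm{m}}}
\newcommand{\nx}{n_{\mathrm{x}}}
\newcommand{\nin}{n_{\mathrm{u}}}
\newcommand{\Gx}{G_{\mathrm{x}}}
\newcommand{\Gu}{G_{\mathrm{u}}}
\newcommand{\Cx}{C_{\mathrm{x}}}
\newcommand{\Cu}{C_{\mathrm{u}}}
\newcommand{\ax}{\alpha_{\mathrm{x}}}
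\newcommand{\au}{\alpha_{\mathrm{u}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\seeproof}[1]{\par\smallskip\noindent\textit{Proof:} See Appendix~\ref{#1}.\par\medskip}

\begin{document}

\title{Conformant Identification with Near-Minimal Conservatism and Coverage Bounds Independent of the Number of Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Properties verified for a model hold for a real system only if the model is conformant. A conformant model can be identified by scaling the $\nu$ generators of zonotopic uncertainty sets with a linear program, but the bounds on its probability of failing an unseen test case grow with $\nu$. We give an algorithm for which the same bounds hold with $\nu$ replaced by $T=\lceil 9r/\min\{\delta,\delta^2\}\rceil$, where $r$ is the rank of the generator template, and whose conservatism is at most $1+\delta$ times the optimum of the linear program. The result applies to reachset, trace, and simulation conformance. It requires at least $T$ i.i.d.\ test cases, feasible constraints, and positive generator costs. If the generator costs are norms, the algorithm can compete with all templates at once, with $r$ equal to the dimension of the uncertainty. For $r\geq2$, $\delta\geq r^{-1/2}$, and at least $r^3$ test cases, no method can reduce $T$ by more than a constant factor in the worst case. The algorithm takes its scaling factors from the facet areas of a polytope, which can be replaced by estimates sampled in time polynomial in $\nu$ and $T$.
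\end{abstract}

\section{Introduction}

Reachability analysis says something about a real system only if the analyzed model admits the behaviors of that system. When the uncertainty sets of the model are obtained from measurements, two demands compete. The sets should cover behaviors that have not been measured, and they should be small, since otherwise specifications that the system satisfies cannot be verified.

L\"utzow, Kochenderfer, and Althoff~\cite{confid} address both demands with ConfID. They describe the uncertainty of a given nominal model by zonotopes whose $\nu$ generator directions, called the template, are fixed in advance, and they compute the generator lengths by a linear program. Their main result~\cite[Thms.~3 and~4]{confid} states that the model is conformant on the $\nm$ measured test cases and fails on a new one with expected probability at most $\nu/(\nm+1)$, together with a binomial confidence bound. Each additional direction may shrink the sets but weakens this guarantee, which they list as the first limitation of their framework. A better analysis cannot remove the dependence on $\nu$, since the linear program exhibits it even for two-dimensional uncertainty (Prop.~\ref{prop:sharp}).

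This paper shows that the dependence disappears once a small loss in optimality is accepted. What then determines the guarantee is the rank $r$ of the template, which is at most the number of states plus the number of inputs. The model class, the conformance constraints, the measure of conservatism, and the form of the bounds are those of~\cite{confid}; we change only how the scaling factors are selected. For i.i.d.\ test cases, feasible constraints, and positive generator costs, our contributions are:
\begin{enumerate}
\item For every integer $1\leq T\leq\nm$, we identify a conformant model that satisfies both coverage bounds of~\cite{confid} with $T$ in place of $\nu$. Its conservatism exceeds the optimum of the linear program at most by the factor
\begin{equation}\label{eq:rho}
\rho(T)=1+\frac94\sqrt{\frac rT}+\frac53\,\frac rT .
\end{equation}
No uniqueness or non-degeneracy assumption is needed.
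\item If the generator costs are norms, we obtain the same factor relative to the best of all templates, where $r$ is the dimension of the uncertainty.
\item For $r\geq2$, $\delta\geq r^{-1/2}$, and $\nm\geq r^3$, we prove that the value of $T$ that we need for the factor $1+\delta$ is optimal in the worst case up to a constant, among all identification methods.
\end{enumerate}
After discussing earlier work in Sec.~\ref{sec:related}, we state the problem in Sec.~\ref{sec:prelim}. Sec.~\ref{sec:framework} develops the algorithm and bounds its conservatism, and Sec.~\ref{sec:guarantees} gives the coverage bounds and the lower bound.

\section{Related Work}\label{sec:related}

Our result draws on three lines of work. For each of them, we describe what is known, which ideas we take from it, and what we add.

\subsection{Identification of Uncertainty Sets}

Interval predictor models~\cite{ipm} enclose the data by a convex program and certify the result by scenario theory. Linear programs in the scaling factors of a zonotope have been used for reachset conformance~\cite{reachset} and for prediction sets in regression and classification~\cite{zono}. ConfID~\cite{confid} extends them to trace and simulation conformance of nonlinear models and is the closest predecessor of this paper.

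We use the constraints of~\cite{confid} unchanged, but the number of scaling factors no longer enters our coverage bounds.

\subsection{Distribution-Free Coverage Bounds}

The violation probability of a convex scenario program is bounded in terms of its number of variables~\cite{calafiore2005,campi2008} or, a posteriori, its number of support constraints~\cite{waitjudge}. Split conformal calibration has a single variable, but calibration alone does not control the quality of the calibrated shape. Multi-variable conformal prediction~\cite{mcp} optimizes the shape as well and relies on scenario theory to do so. Decision scaling~\cite{scaling} saves samples for rare events under assumptions on the distribution.

Tukey~\cite{tukey} and Fraser~\cite{fraser} showed that $T$ successive cuts at the most extreme remaining sample leave a region with beta-distributed coverage, even if each cut depends on the earlier ones; see~\cite{calafiore2026} for a recent general treatment of such laws. Retraining on the worst remaining sample is also the principle of Pick-to-Learn~\cite{p2l}, and mistake bounds of online learners are turned into compression bounds in~\cite{stable}.

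Our probabilistic argument is that of Tukey and Fraser. The new part is a rule for choosing the cuts that reaches a nearly optimal zonotope after a number of rounds depending only on the rank and the accuracy.

\subsection{Sparsification and Potential Functions}

Reis and Rothvoss~\cite{rr}, improving on Talagrand~\cite{talagrand}, proved that every zonotope in $\R^r$ is approximated within $1\pm\delta$ by one with $O(r/\delta^2)$ generators. Their proof tracks the volume of a Minkowski difference. We use the same quantity, and the chord argument in our Lemma~\ref{lem:volume} is that of~\cite[Lemma~15]{rr}; inequalities of this type go back to Matheron~\cite{matheron}. Our iteration follows the pattern of barrier and regret-based spectral sparsification~\cite{bss,azlo} and of most-violated-constraint methods for packing and covering~\cite{gk}. For general cones, sparsification bounds are known in terms of the parameter of a self-concordant barrier; see~\cite[Sec.~3.5]{friedland} and the references there.

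Sparsification compresses a known set, whereas we have to cover unseen data. A union bound over sparse subsets of the template would introduce a factor $\ln\nu$, and the barrier parameter of the cone that arises here can equal $\nu$ for $r=2$ (Remark~\ref{rem:barrier}). Our bounds contain neither quantity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $v_{(i)}$ for the $i$-th entry of a vector, $\uv_i$ for the $i$-th unit vector, and $\one$ for the vector of ones. Inequalities and absolute values act entrywise. The Minkowski sum is denoted by $\oplus$, the $j$-dimensional volume by $\vol_j$, and the probability simplex in $\R^\nu$ by $\mathcal{P}$. The centered zonotope with generator matrix $G$ is $\langle G\rangle=\{G\lambda\mid|\lambda|\leq\one\}$.

\subsection{Conformance Relations}

We recall the setting of~\cite{confid}. The model is
\begin{equation}\label{eq:model}
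x_{k+1}=f(x_k,u_k)+e_{\mathrm{x},k},\qquad y_k=g(x_k,u_k)+e_{\mathrm{y},k},
\end{equation}
with $x_k\in\R^{\nx}$, $u_k\in\R^{\nin}$, and given twice continuously differentiable functions $f$ and $g$. A test case $m$ prescribes a nominal initial state $\bar x_0$ and finitely many nominal inputs $\bar u_k$; we regard the trace measured on the target system as part of $m$. The model admits all
\[
x_0-\bar x_0\in\langle\Gx\diag(\ax)\rangle,\qquad u_k-\bar u_k\in\langle\Gu\diag(\au)\rangle,
\]
and $e_{\mathrm{x},k}$ and $e_{\mathrm{y},k}$ range over the negated enclosures of the linearization errors from~\cite[Thm.~1]{confid}.

The model is \emph{reachset-conformant} on $m$ if each measured output is reachable at its time step. It is \emph{trace-conformant} on $m$ if it can produce the entire measured output sequence. It is \emph{simulation-conformant} on $m$ if, started in any measured state, it can jointly produce the measured successor state and output. We fix one of these relations and simply say \emph{conformant}.

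We combine the two templates into the block-diagonal matrix $G=\diag(\Gx,\Gu)$ with columns $a_1,\dots,a_\nu$ and stack $\ax$ and $\au$ into $\alpha\in\R^\nu_{\geq0}$. Simulation conformance has no initial state uncertainty, so that $G=\Gu$ and $\alpha=\au$. The rank of $G$ is denoted by $r$ and satisfies $1\leq r\leq\nx+\nin$.

\begin{proposition}[Containment {\cite[Cor.~1 and Prop.~1]{confid}}]\label{prop:contain}
For each of the three relations, a test case $m$ determines a vector $d^{(m)}$ and finitely many matrices $L_j^{(m)}$, none of which depends on $G$ or $\alpha$, such that the model is conformant on $m$ whenever $\alpha$ lies in
\begin{equation}\label{eq:A}
\A^{(m)}=\Bigl\{\alpha\geq\zero\Bigm| d^{(m)}\in\bigoplus\nolimits_j L_j^{(m)}\langle G\diag(\alpha)\rangle\Bigr\}.
\end{equation}
\end{proposition}

In~\cite{confid}, this condition is written as $d=M\beta$ with $|\beta|\leq H\alpha$. Each block of $\beta$ is bounded by $\ax$ or $\au$, and the matching block column of $M$ is a matrix built from Jacobians times $\Gx$ or $\Gu$. Padding that matrix with zeros gives $L_j^{(m)}$.

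\subsection{Problem Statement}

The conservatism of a model is defined in~\cite{confid} as the summed interval norms of its linearized reachable output sets on separate evaluation test cases. By~\cite[Lemma~2]{confid}, it equals $\gamma^\top\alpha$, where
\begin{equation}\label{eq:cost}
\text{a column $a$ of $\Gx$ costs }\|\Cx a\|_1,\qquad\text{a column $a$ of $\Gu$ costs }\|\Cu a\|_1,
\end{equation}
with matrices $\Cx$ and $\Cu$ that depend on neither the template nor the measurements. Given a list $\M$ of $\nm$ test cases, ConfID solves the linear program
\begin{equation}\label{eq:LP}
J^\ast(\M)=\min\Bigl\{\gamma^\top\alpha\Bigm|\alpha\in\bigcap\nolimits_{m\in\M}\A^{(m)}\Bigr\}.
\end{equation}

\begin{assumption}\label{ass:iid}
The test cases in $\M$ and the unseen test case $\tilde m$ are i.i.d. The template and the cost vector are fixed independently of them.
\end{assumption}

\begin{assumption}\label{ass:feas}
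The costs satisfy $\gamma>\zero$, and $\A^{(m)}\neq\emptyset$ almost surely.
\end{assumption}

Assumption~\ref{ass:feas} holds whenever \eqref{eq:LP} almost surely has a unique optimizer, because a scaling factor without cost could be increased freely. The \emph{coverage} $\eta$ of an identified model is the probability over $\tilde m$ that it is conformant on $\tilde m$.

\begin{definition}[Effective dimension]
An identification method has effective dimension $T$ if, for all $\epsilon\in(0,1)$,
\begin{subequations}\label{eq:bounds}
\begin{align}
\E\{\eta\}&\geq1-\frac{T}{\nm+1},\label{eq:mean}\\
\Prob\{\eta\geq1-\epsilon\}&\geq1-\sum_{i=0}^{T-1}\binom{\nm}{i}\epsilon^i(1-\epsilon)^{\nm-i}.\label{eq:tail}
\end{align}
\end{subequations}
\end{definition}

In these terms, \cite[Thm.~4]{confid} states that \eqref{eq:LP} has effective dimension $\nu$ under Assumption~\ref{ass:iid}, provided that it has a unique optimizer and is non-degenerate. The following example serves to show that this cannot be improved.

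\begin{example}[Uncertain gains]\label{ex:gain}
Let $x_{k+1}=x_k$ and $y_k=x_k^\top u_k$ with $x_k,u_k\in\R^r$. Test cases have one time step, $\bar u_0=\zero$, and an exactly known state $x$ that stays constant, so that a test case is a pair $(x,y)$ of a state and a measured output. The linearization is exact, hence $e_{\mathrm{x},0}$ and $e_{\mathrm{y},0}$ vanish. Let
\[
\varphi(x)=\sum\nolimits_i\alpha_{(i)}|a_i^\top x|
\]
be the support function of the input uncertainty set. All three relations, as well as $\alpha\in\A^{(m)}$, are equivalent to $|y|\leq\varphi(x)$. With unit weights, the conservatism is the sum of $\varphi$ over the states of the evaluation test cases.
\end{example}

\begin{proposition}[Sharpness for the linear program]\label{prop:sharp}
For every $\nu\geq2$, Example~\ref{ex:gain} with $r=2$ admits a template with $\nu$ generators, evaluation test cases, and a distribution satisfying Assumptions~\ref{ass:iid} and~\ref{ass:feas} for which any optimizer of \eqref{eq:LP} has
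$\liminf_{\nm\to\infty}(\nm+1)\,\E\{1-\eta\}\geq\nu$.
\end{proposition}
\seeproof{app:sharp}

We therefore seek a feasible point of \eqref{eq:LP} whose cost is close to $J^\ast(\M)$ and whose effective dimension does not depend on $\nu$.

\section{Identification Framework}\label{sec:framework}

Our algorithm works in $T$ rounds. Each round proposes a shape, i.e., a vector of scaling factors up to a common multiple, and scales it until all test cases are covered. The test case that needs the largest multiple provides a lower bound on the cost of any feasible point (Sec.~\ref{sec:cert}). A potential function converts the accumulated lower bounds into the next shape (Sec.~\ref{sec:pot}), in such a way that one of the $T$ shapes must be nearly optimal (Sec.~\ref{sec:alg}).

We first normalize the problem. Dividing each generator by its cost gives $\gamma=\one$. We then delete zero generators and, among parallel generators, keep only a longest one, which can replace the others at no extra cost. Finally, we express the generators in a basis of their span and absorb this basis into the matrices $L_j^{(m)}$. These steps preserve $J^\ast(\M)$, and every feasible point maps back to one of the original problem with the same sets and cost. Hence, we may assume that $\gamma=\one$ and that $a_1,\dots,a_\nu$ are nonzero, pairwise non-parallel, and span $\R^r$.

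\subsection{Scores and Certificates}\label{sec:cert}

The \emph{score} of a test case $m$ for a shape $\sigma>\zero$ is
\[
s(m,\sigma)=\min\{\lambda\geq0\mid\lambda\sigma\in\A^{(m)}\}.
\]
The only structure of the constraints that we exploit is that their normals lie in the cone
\[
\W=\Bigl\{\sum\nolimits_{j=1}^{l}|G^\top v_j|\Bigm| l\geq1,\ v_1,\dots,v_l\in\R^r\Bigr\}\subseteq\R^\nu_{\geq0}.
\]

\begin{lemma}[Certificates]\label{lem:cert}
Let $\A^{(m)}\neq\emptyset$ and $\sigma>\zero$. The score $s(m,\sigma)$ is the finite value of a linear program, and $\lambda\sigma\in\A^{(m)}$ for all $\lambda\geq s(m,\sigma)$. If $s(m,\sigma)>0$, a dual optimizer yields a nonzero $w\in\W$ with
\begin{equation}\label{eq:cert}
w^\top\alpha\geq s(m,\sigma)\,w^\top\sigma\qquad\text{for all }\alpha\in\A^{(m)}.
\end{equation}
\end{lemma}
\seeproof{app:cert}

We call $w$, and any positive multiple of it, a \emph{certificate} of $m$ for $\sigma$.

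\subsection{Volume Potential}\label{sec:pot}

For $h\in\R^\nu$, consider the polytope whose facet normals are the generators, and its volume:
\[
\K(h)=\{\theta\in\R^r\mid|G^\top\theta|\leq h\},\qquad V(h)=\vol_r\K(h).
\]

\begin{lemma}[Volume inequalities]\label{lem:volume}
On $\{h>\zero\}$, the function $\ln V$ is finite, concave, and differentiable. Its gradient $\pi(h)\geq\zero$ satisfies $\pi(h)^\top h=r$ and, for all $w\in\W$,
\begin{subequations}
\begin{align}
V(h-w)&\geq\bigl(1-\pi(h)^\top w\bigr)V(h),\label{eq:erode}\\
V(h+w)&\geq\bigl(1+\pi(h)^\top w\bigr)V(h).\label{eq:dilate}
\end{align}
\end{subequations}
\end{lemma}
\seeproof{app:volume}

The entry $\pi(h)_{(i)}$ is a normalized area of the facet with normal $a_i$. Although $V$ has $\nu$ arguments, it is homogeneous of degree $r$, which is how the rank takes the place of the number of generators. For an offset $b>\zero$ and a sum of certificates $\omega\geq\zero$, we define the potential
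\begin{equation}\label{eq:Phi}
\Phi(\omega)=\min_{h>\zero}\ \|\omega+h\|_\infty+b^\top h-\ln V(h).
\end{equation}

\begin{lemma}[Potential]\label{lem:pot}
Let $b>\zero$ and $\omega\geq\zero$.
\begin{enumerate}
\item[(a)] The minimum in \eqref{eq:Phi} is attained. Every minimizer $h$ satisfies $\pi(h)-b\in\mathcal{P}$ and $\|h\|_\infty\leq\|\omega\|_\infty+r$.
\item[(b)] If $h$ is a minimizer, $\kappa>0$, and $w\in\W$ satisfies $\pi(h)^\top w\leq\kappa/(1+\kappa)$, then
$\Phi(\omega+w)\leq\Phi(\omega)-b^\top w+\ln(1+\kappa)$.
\item[(c)] If $b\geq\pi(\one)/(2r)$, then $\|\omega\|_\infty\leq\Phi(\omega)-\Phi(\zero)+r\ln(2+2\cdot\one^\top b)$.
\end{enumerate}
\end{lemma}
\seeproof{app:pot}

The offset serves to make the last term in (c) a constant multiple of $r$, however large $\omega$ becomes. This is what keeps logarithmic factors out of \eqref{eq:rho}.

\begin{remark}[Barrier parameters]\label{rem:barrier}
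The function $-\ln V$ is not a self-concordant barrier of $\W$ in disguise. For the template of Prop.~\ref{prop:sharp}, which has rank two, $\W$ is generated by $\nu$ linearly independent vectors (Appendix~\ref{app:sharp}). Every self-concordant barrier of $\W$ or of its dual cone thus has parameter at least $\nu$~\cite[Prop.~2.3.6]{nn}.
\end{remark}

\subsection{Identification Theorem}\label{sec:alg}

For a given number of rounds $T$, Alg.~\ref{alg:id} uses the constants
\begin{equation}\label{eq:const}
\ell=\frac{1.1\,r}{T},\qquad\kappa=\ell+\sqrt{2\ell},\qquad\vartheta=\frac{\kappa}{500(1+\kappa)}.
\end{equation}
Minimizers and dual optimizers that are not unique are chosen by a fixed measurable rule. The shape $\sigma_t$ therefore depends on the data only through the selected test cases $m_1,\dots,m_{t-1}$.

\begin{algorithm}[t]
\caption{Conformant identification in $T$ rounds}\label{alg:id}
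\begin{algorithmic}[1]
\REQUIRE normalized template $G$;\; test cases $\M$;\; integer $1\leq T\leq\nm$
\STATE $b\gets\pi(\one)/(2r)+(\vartheta/\nu)\one$,\quad $\omega_0\gets\zero$
\FOR{$t=1,\dots,T$}
\STATE $p_t\gets\pi(h_t)$, where $h_t$ attains $\Phi(\omega_{t-1})$ in \eqref{eq:Phi}
\STATE $\sigma_t\gets(1+\kappa)p_t-b$ \COMMENT{next shape}
\STATE $m_t\gets$ first maximizer of $s(m,\sigma_t)$ among the entries of $\M$ not yet selected
\STATE $\lambda_t\gets\max_{i\leq t}s(m_i,\sigma_t)$ \COMMENT{largest score in $\M$}
\STATE $w_t\gets$ certificate for $\sigma_t$ of the first $m_i$ attaining $\lambda_t$, scaled to $p_t^\top w_t=\kappa/(1+\kappa)$; if $\lambda_t=0$, $w_t\gets\zero$
\STATE $\omega_t\gets\omega_{t-1}+w_t$
\ENDFOR
\RETURN the cheapest vector $\hat\alpha$ among $\lambda_1\sigma_1,\dots,\lambda_T\sigma_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Conformant identification]\label{thm:id}
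Consider any of the three conformance relations, any template of rank $r$, and any cost vector $\gamma>\zero$. If \eqref{eq:LP} is feasible and $1\leq T\leq\nm$, the model returned by Alg.~\ref{alg:id} is conformant on every test case in $\M$, and
\begin{equation}\label{eq:approx}
\gamma^\top\hat\alpha\leq\rho(T)\,J^\ast(\M)
\end{equation}
with $\rho(T)$ from \eqref{eq:rho}. For $\delta>0$, we have $\rho(T)\leq1+\delta$ whenever
\begin{equation}\label{eq:Tdelta}
T\geq T_\delta=\Bigl\lceil\frac{9r}{\min\{\delta,\delta^2\}}\Bigr\rceil .
\end{equation}
\end{theorem}
\seeproof{app:id}

Apart from computing $b$ and $p_t$, the algorithm solves $T\nm$ linear programs, each containing the constraints of a single test case. The exact volumes in $b$ and $p_t$ can be avoided as follows.

\begin{proposition}[Computation]\label{prop:time}
Let $\zeta\in(0,1)$. The sampling procedure in Appendix~\ref{app:sampling} computes substitutes for $b,p_1,\dots,p_T$ with a number of operations on real numbers that is polynomial in $\nu$, $T$, and $\ln(1/\zeta)$. With these substitutes and under the hypotheses of Thm.~\ref{thm:id}, the returned model is always conformant on $\M$, and \eqref{eq:approx} holds with probability at least $1-\zeta$ over the sampling.
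\end{proposition}
\seeproof{app:time}

\section{Generalization Guarantees}\label{sec:guarantees}

Sec.~\ref{sec:cov} shows that the effective dimension of Alg.~\ref{alg:id} is its number of rounds. Sec.~\ref{sec:lower} shows in which range no other method achieves an essentially better trade-off.

\subsection{Coverage Bounds}\label{sec:cov}

\begin{theorem}[Conformance guarantees]\label{thm:cov}
Under Assumptions~\ref{ass:iid} and~\ref{ass:feas}, for each of the three relations and every $1\leq T\leq\nm$, the model returned by Alg.~\ref{alg:id} satisfies \eqref{eq:mean} and \eqref{eq:tail}. The same is true with the sampling procedure of Prop.~\ref{prop:time}.
\end{theorem}
\seeproof{app:cov}

For $\nm\geq T_\delta$, Thms.~\ref{thm:id} and~\ref{thm:cov} thus provide conservatism at most $(1+\delta)J^\ast(\M)$ with effective dimension $T_\delta$. Since $\nu$ and $T_\delta$ are known before any data are collected, one can use \eqref{eq:LP} if $\nu\leq T_\delta$ and Alg.~\ref{alg:id} otherwise. Moreover, as further generators no longer weaken the bounds, the template can be made so rich that it is as good as any other.

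\begin{corollary}[Competing with all templates]\label{cor:free}
Let the costs be given by \eqref{eq:cost} with $\Cx$ and $\Cu$ of full column rank, and let Assumptions~\ref{ass:iid} and~\ref{ass:feas} hold for identity templates. Run Alg.~\ref{alg:id} with $1\leq T\leq\nm$ and with the vertices of $\{a\mid\|\Cx a\|_1\leq1\}$ and $\{a\mid\|\Cu a\|_1\leq1\}$ as the columns of $\Gx$ and $\Gu$. The returned model is conformant on $\M$ and satisfies \eqref{eq:bounds}. Its conservatism is at most $\rho(T)$ times the value of \eqref{eq:LP} for every pair of templates, including those chosen after seeing $\M$, where $r=\nx+\nin$. For simulation conformance, $\Cx$ and $\Gx$ are omitted and $r=\nin$.
\end{corollary}
\seeproof{app:free}

\begin{example}[Coverage guarantee]
Consider simulation conformance with $\nin=10$ and a template containing all nonzero vectors in $\{-1,0,1\}^{10}$ up to sign, so that $\nu=29{,}524$. The bound of~\cite{confid} certifies an expected coverage of $0.95$ from about $590{,}000$ test cases. Alg.~\ref{alg:id} with $T=250$ certifies it from $5{,}000$ test cases, with $\rho(T)<1.52$. Under the hypotheses of Cor.~\ref{cor:free}, the same two numbers apply relative to the best of all templates.
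\end{example}

\subsection{Lower Bound}\label{sec:lower}

The next result applies to all methods, including those that split the data, discard test cases, or learn the generators.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r\geq2$, $\delta>0$, and $\nm\geq r^3$. Example~\ref{ex:gain} admits evaluation test cases and a template of rank $r$ with $\gamma>\zero$ such that the following holds. Consider any, possibly randomized, method that maps $\M$ to a centered input zonotope with arbitrary generators. Suppose that, for every distribution satisfying Assumptions~\ref{ass:iid} and~\ref{ass:feas}, its conservatism is almost surely at most $(1+\delta)J^\ast(\M)$ and \eqref{eq:mean} holds with a real number $T$. Then
\begin{equation}\label{eq:lower}
T\geq\frac{\min\{T_\delta,\,9r^2\}}{20000}.
\end{equation}
\end{theorem}
\seeproof{app:lower}

For $\delta\geq r^{-1/2}$, the minimum in \eqref{eq:lower} is $T_\delta$, so that \eqref{eq:Tdelta} has the optimal order in both $r$ and $\delta$. We have not optimized the constant. The proof for small $\delta$ uses the majority strategy of the Gale--Berlekamp switching game~\cite[Sec.~2.5]{as}; bipartite constructions with the same scaling appear in lower bounds for cut sketches~\cite{akw}.

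\section{Conclusion}

For i.i.d.\ test cases, feasible constraints, and positive generator costs, accepting a factor $1+\delta$ in conservatism replaces the number of generators in the coverage bounds of ConfID by $\lceil9r/\min\{\delta,\delta^2\}\rceil$. This holds for all three conformance relations and, if the costs are norms, removes the need to design a template. The order of this bound is optimal in the worst case for $r\geq2$, $\delta\geq r^{-1/2}$, and $\nm\geq r^3$.

Some restrictions remain. First, the coverage bounds improve on those of~\cite{confid} only if $T<\nu$; for identity templates and small $\delta$, the linear program is preferable. Second, we do not determine the optimal order for $\delta<r^{-1/2}$. Third, our results are theoretical: we report no experiments, the polynomial in Prop.~\ref{prop:time} is large, and the template in Cor.~\ref{cor:free} can have exponentially many generators. Finally, as in~\cite{confid}, conservatism refers to the linearized reachable sets and does not include the compensation of the linearization errors.

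\appendices

\section{Sampling Details}\label{app:sampling}

The proofs use only the following properties of $b$ and $p_t$, where $h_t$ attains $\Phi(\omega_{t-1})$:
\begin{gather}
b\geq\tfrac{\vartheta}{\nu}\one,\qquad\one^\top b=\tfrac12+\vartheta,\qquad p_t\geq b,\qquad\one^\top p_t\leq\tfrac32+3\vartheta,\label{eq:form}\\
b\geq\pi(\one)/(2r),\qquad p_t^\top w\geq\pi(h_t)^\top w\quad\text{for all }w\in\W.\label{eq:acc}
\end{gather}
The exact values in Alg.~\ref{alg:id} have these properties by $\one^\top\pi(\one)=r$ and Lemma~\ref{lem:pot}(a). The substitutes below always satisfy \eqref{eq:form}, and they satisfy \eqref{eq:acc} with high probability. Let $\zeta'=\zeta/(2T+2)$.

To \emph{draw an index at $h$}, we sample $\theta$ uniformly from $\K(h)$ and return the index $i$ that maximizes $|a_i^\top\theta|/h_{(i)}$. The samples are produced approximately by the hit-and-run walk, as specified in Appendix~\ref{app:time}.

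\emph{Offset.} Draw $\lceil(\nu/\vartheta)^2\ln(\nu/\zeta')\rceil$ indices at $\one$, let $\hat p\in\mathcal{P}$ be their relative frequencies, and set $b=\hat p/2+(\vartheta/\nu)\one$.

\emph{Gradient.} For $\omega=\omega_{t-1}$, set
\[
\xi=\vartheta^2/6,\quad B=\|\omega\|_\infty+r,\quad\Gamma=2+r/\xi,\quad\Lambda=\nu+\ln(1/\zeta'),\quad N=\lceil64B^2\Gamma^2\Lambda/\xi^2\rceil,
\]
and $\mathcal{B}=[\xi,\xi+2B]^\nu$. Start at $h^1=\xi\one$. For $j=1,\dots,N$, let $i_j$ be the index of a largest entry of $\omega+h^j$, draw an index $l_j$ at $h^j$, and set
\[
z^j=\uv_{i_j}+b-\frac{r}{h^j_{(l_j)}}\,\uv_{l_j},\qquad
h^{j+1}=\text{Euclidean projection of }h^j-\frac{2B\sqrt\nu}{\Gamma\sqrt N}\,z^j\text{ onto }\mathcal{B}.
\]
Return $p_t=(\bar p+b)/(1-\vartheta)$ with $\bar p=\frac1N\sum_j\uv_{i_j}$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Take the generators $a_i=[1~~i]^\top$ and the evaluation states $x^j=[j~~{-1}]^\top$ for $i,j=1,\dots,\nu$. Then $\varphi(x^j)=(A\alpha)_{(j)}$ for the matrix $A$ with entries $|i-j|$, and the cost is $\one^\top A\alpha$. The matrix $A$ is invertible: if $A\alpha=\zero$, second differences of consecutive rows give $\alpha_{(j)}=0$ for $1<j<\nu$, and the first and last rows then give $\alpha_{(\nu)}=\alpha_{(1)}=0$. Hence, there is $c>0$ with $A^{-1}z>\zero$ for all $z\in A\one+[0,c]^\nu$.

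Let a test case be $(x^j,y)$, where $j$ is uniform and $y$ is uniform on $(A\one)_{(j)}+[0,c]$. If every $j$ occurs in $\M$ and $z_{(j)}$ is the largest output measured at $x^j$, the constraints of \eqref{eq:LP} read $A\alpha\geq z$ and $\alpha\geq\zero$. The unique optimizer is then $A^{-1}z$. Now draw $\nm+1$ test cases. With probability tending to one, every $j$ occurs at least twice. In this event, for each $j$, the test case with the largest output at $x^j$ is almost surely not covered by the model identified from the other $\nm$ test cases. By exchangeability, $(\nm+1)\E\{1-\eta\}$ is the expected number of test cases not covered when left out, which proves the claim.

For Remark~\ref{rem:barrier}, note that $v\mapsto|G^\top v|$ is linear on each sector between adjacent rays through the points $\pm x^j$. Thus, $\W$ is generated by the columns of $A$, up to the rescaling of coordinates caused by the normalization.

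\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
We omit the superscript $(m)$ and define $w(q)=\sum_j|G^\top L_j^\top q|\in\W$. The Minkowski sum in \eqref{eq:A} has the support function $q\mapsto w(q)^\top\alpha$. Hence, $\alpha\geq\zero$ lies in $\A$ if and only if $q^\top d\leq w(q)^\top\alpha$ for all $q$. Increasing entries of $\alpha$ therefore preserves membership in $\A$, and a nonempty $\A$ contains a multiple of $\sigma$. By linear programming duality,
\[
s(m,\sigma)=\min\Bigl\{\lambda\geq0\Bigm|\exists\beta_j\colon d=\sum\nolimits_jL_jG\beta_j,\ |\beta_j|\leq\lambda\sigma\Bigr\}=\max\{q^\top d\mid w(q)^\top\sigma\leq1\},
\]
and both optima are attained. For a maximizer $q$, $w=w(q)$, and $\alpha\in\A$, we obtain $w^\top\alpha\geq q^\top d=s(m,\sigma)\geq s(m,\sigma)\,w^\top\sigma$. This is \eqref{eq:cert}, and it shows that $w\neq\zero$ if $s(m,\sigma)>0$.

\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}
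The generators span $\R^r$ and are nonzero, so $\K(h)$ is bounded and $V(h)>0$ if and only if $h>\zero$. For $\tau\in[0,1]$, the set $\K(\tau h+(1-\tau)h')$ contains $\tau\K(h)\oplus(1-\tau)\K(h')$, so $\ln V$ is concave by the Brunn--Minkowski inequality~\cite{schneider}.

Fix $h>\zero$ and an index $i$. Let $\psi(\tau)$ be the $(r-1)$-dimensional volume of the set of points that satisfy $a_i^\top\theta=\tau$ and the constraints of all other generators; for $r=1$, a point has volume one. By Fubini's theorem, $V(h)=\|a_i\|_2^{-1}\int_{-h_{(i)}}^{h_{(i)}}\psi(\tau)\,\mathrm{d}\tau$. Since no other generator is parallel to $a_i$, $\psi$ is continuous by dominated convergence. Thus,
\begin{equation}\label{eq:facet}
\frac{\partial V}{\partial h_{(i)}}(h)=\frac{2\vol_{r-1}\mathcal{F}_i}{\|a_i\|_2},\qquad\mathcal{F}_i=\{\theta\in\K(h)\mid a_i^\top\theta=h_{(i)}\}.
\end{equation}
A concave function whose partial derivatives exist is differentiable, and $V(\tau h)=\tau^rV(h)$ gives $\pi(h)^\top h=r$.

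For $v\neq\zero$, let $S(\K,v)$ be $2\|v\|_2$ times the $(r-1)$-dimensional volume of the orthogonal projection of $\K$ along $v$. The projections of the facets $\pm\mathcal{F}_i$ cover almost every point of the projection of $\K(h)$ twice, so that \eqref{eq:facet} gives
\begin{equation}\label{eq:cauchy}
S(\K(h),v)=\sum_i2\vol_{r-1}(\mathcal{F}_i)\frac{|a_i^\top v|}{\|a_i\|_2}=V(h)\,\pi(h)^\top|G^\top v|.
\end{equation}
For any $h'\in\R^\nu$, the identity $\max_\pm|a_i^\top(\theta\pm v)|=|a_i^\top\theta|+|a_i^\top v|$ implies
\[
\K(h'-|G^\top v|)=\{\theta\mid\theta+v\in\K(h'),\ \theta-v\in\K(h')\},\qquad\K(h'+|G^\top v|)\supseteq\K(h')\oplus[-v,v].
\]
The first operation shortens each chord of $\K(h')$ parallel to $v$ by at most $2\|v\|_2$, and the second lengthens it by at least $2\|v\|_2$. Integrating over the chords yields
\begin{equation}\label{eq:chord}
V(h'\pm|G^\top v|)\geq V(h')\pm S(\K(h'),v).
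\end{equation}
Let $w=\sum_j|G^\top v_j|$ and apply \eqref{eq:chord} to one nonzero $v_j$ after another. When subtracting, every intermediate set lies in $\K(h)$, so step $j$ loses at most $S(\K(h),v_j)$. When adding, every intermediate set contains $\K(h)$, so step $j$ gains at least $S(\K(h),v_j)$. Summing and inserting \eqref{eq:cauchy} proves \eqref{eq:erode} and \eqref{eq:dilate}.

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
(a) The objective in \eqref{eq:Phi} is at least $\|h\|_\infty-r\ln\|h\|_\infty-\ln V(\one)$, so its sublevel sets are bounded. It tends to infinity if $h$ stays bounded and an entry tends to zero, since then $V(h)\to0$. Hence, a minimizer $h>\zero$ exists. The optimality condition states that $p=\pi(h)-b$ is a subgradient of the maximum entry at $\omega+h$, i.e., $p\in\mathcal{P}$ and $p^\top(\omega+h)=\|\omega+h\|_\infty$. Therefore, $\|h\|_\infty\leq p^\top\omega+p^\top h\leq\|\omega\|_\infty+\pi(h)^\top h=\|\omega\|_\infty+r$.

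(b) By \eqref{eq:erode}, $V(h-w)\geq V(h)/(1+\kappa)>0$, so $h-w>\zero$. Inserting $h-w$ into the objective of $\Phi(\omega+w)$ leaves the first term unchanged, decreases the second by $b^\top w$, and increases the third by at most $\ln(1+\kappa)$.

(c) The gradient of $\ln V$ at $2r\one$ is $\pi(\one)/(2r)\leq b$. By concavity, every $h>\zero$ satisfies
\[
\ln V(h)\leq\ln V(2r\one)+\frac{\pi(\one)^\top(h-2r\one)}{2r}\leq\ln V(\one)+r\ln(2r)+b^\top h-r.
\]
With $\|\omega+h\|_\infty\geq\|\omega\|_\infty$, this gives $\Phi(\omega)\geq\|\omega\|_\infty+r-r\ln(2r)-\ln V(\one)$. Inserting $h=r\one/(1+\one^\top b)$ gives $\Phi(\zero)\leq r-r\ln\bigl(r/(1+\one^\top b)\bigr)-\ln V(\one)$. Subtracting the two inequalities proves the claim.

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}
\emph{Conformance:} By \eqref{eq:form}, $\sigma_t\geq\kappa b>\zero$. Since $m_t$ has the largest score among the test cases not selected earlier, $\lambda_t=\max_{m\in\M}s(m,\sigma_t)$. By Lemma~\ref{lem:cert}, every $\lambda_t\sigma_t$ is feasible for \eqref{eq:LP}, and Prop.~\ref{prop:contain} yields conformance.

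\emph{Conservatism:} By \eqref{eq:form} and \eqref{eq:const},
\[
\one^\top\sigma_t\leq(1+\kappa)\bigl(\tfrac32+3\vartheta\bigr)-\tfrac12=1+1.506\,\kappa\leq\rho(T),
\]
since $1.506\sqrt{2.2}<9/4$ and $1.506\cdot1.1<5/3$. It thus suffices to show $\min_t\lambda_t\leq J^\ast(\M)$, and we may assume that all $\lambda_t$ are positive.

By \eqref{eq:acc}, $\pi(h_t)^\top w_t\leq p_t^\top w_t=\kappa/(1+\kappa)$, so Lemma~\ref{lem:pot}(b) applies. Moreover, $\sigma_t^\top w_t=\kappa-b^\top w_t$, and $\ln(1+\kappa)\leq\sqrt{2\ell}$ because $1+\sqrt{2\ell}+\ell\leq\exp(\sqrt{2\ell})$. Hence,
\[
\Phi(\omega_t)-\Phi(\omega_{t-1})\leq\sigma_t^\top w_t-\kappa+\ln(1+\kappa)\leq\sigma_t^\top w_t-\ell.
\]
We sum over $t$ and apply Lemma~\ref{lem:pot}(c). Since $r\ln(3+2\vartheta)\leq r\ln3.004\leq1.1\,r=T\ell$, we obtain
\begin{equation}\label{eq:regret}
\|\omega_T\|_\infty\leq\sum_{t=1}^T\sigma_t^\top w_t.
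\end{equation}
Let $\alpha^\ast$ be an optimizer of \eqref{eq:LP}, so that $\one^\top\alpha^\ast=J^\ast(\M)$. By \eqref{eq:cert} and \eqref{eq:regret},
\[
\sum_{t=1}^T\lambda_t\,\sigma_t^\top w_t\leq\omega_T^\top\alpha^\ast\leq\|\omega_T\|_\infty J^\ast(\M)\leq J^\ast(\M)\sum_{t=1}^T\sigma_t^\top w_t.
\]
All terms $\sigma_t^\top w_t$ are positive, so $\min_t\lambda_t\leq J^\ast(\M)$.

Finally, $T\geq T_\delta$ implies $\sqrt{r/T}\leq\delta/3$ and $r/T\leq\delta/9$, hence $\rho(T)\leq1+(3/4+5/27)\delta\leq1+\delta$.

\subsection{Proof of Proposition~\ref{prop:time}}\label{app:time}
The substitutes satisfy \eqref{eq:form} by construction, since $(3/2+\vartheta)/(1-\vartheta)\leq3/2+3\vartheta$. The conformance part of Appendix~\ref{app:id} uses nothing else. It remains to establish \eqref{eq:acc} and to count operations. We first assume exact uniform samples.

The index $i$ is drawn at $h$ if $\theta$ lies in one of the two pyramids with apex $\zero$ over $\pm\mathcal{F}_i$. Their height is $h_{(i)}/\|a_i\|_2$, so by \eqref{eq:facet} this has probability $h_{(i)}\pi(h)_{(i)}/r$.

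\emph{Offset:} By Hoeffding's inequality and a union bound, $\hat p\geq\pi(\one)/r-(2\vartheta/\nu)\one$ with probability at least $1-\zeta'$. This is the first part of \eqref{eq:acc}.

\emph{Gradient:} Define $\Psi(p,h)=p^\top(\omega+h)+b^\top h-\ln V(h)$, which is affine in $p$ and convex in $h$. The choice of $i_j$ gives $\Psi(\uv_{i_j},h^j)\geq\Phi(\omega)$. The conditional expectation of $z^j$ given the past is $\bar z^j=\nabla_h\Psi(\uv_{i_j},h^j)$, and $\|z^j\|_1,\|\bar z^j\|_1\leq\Gamma$. Since $\mathcal{B}$ has diameter $2B\sqrt\nu$, the standard bound for projected gradient descent~\cite{zinkevich} reads
\[
\sum\nolimits_j(z^j)^\top(h^j-h)\leq2B\Gamma\sqrt{\nu N}\qquad\text{for all }h\in\mathcal{B}.
\]
For fixed $h\in\mathcal{B}$, the sum $\sum_j(\bar z^j-z^j)^\top(h^j-h)$ is a martingale with increments bounded by $4B\Gamma$. By Azuma's inequality, with probability at least $1-2^\nu e^{-\Lambda}\geq1-\zeta'$, it is at most $4B\Gamma\sqrt{2N\Lambda}$ at all vertices of $\mathcal{B}$. Being affine in $h$, it then obeys this bound on all of $\mathcal{B}$. In this event, convexity gives
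\begin{equation}\label{eq:gap}
\Psi(\bar p,h)\geq\Phi(\omega)-\frac1N\sum\nolimits_j(\bar z^j)^\top(h^j-h)\geq\Phi(\omega)-8B\Gamma\sqrt{\Lambda/N}\geq\Phi(\omega)-\xi\qquad\text{for all }h\in\mathcal{B}.
\end{equation}
Let $w\in\W$ be nonzero. Since $\pi(h_t)\geq b>\zero$, we can scale it to $\pi(h_t)^\top w=\vartheta$. Then $w<h_t$ by \eqref{eq:erode} and $h_t\leq B\one$ by Lemma~\ref{lem:pot}(a), so $h=h_t+w+\xi\one$ lies in $\mathcal{B}$. By \eqref{eq:dilate}, $V(h)\geq(1+\vartheta)V(h_t)$. Together with $\Psi(\bar p,h_t)\leq\Phi(\omega)$ and $\one^\top(\bar p+b)\leq2$, this yields
\[
\Psi(\bar p,h)\leq\Phi(\omega)+(\bar p+b)^\top w+2\xi-\ln(1+\vartheta).
\]
Comparing with \eqref{eq:gap} gives $(\bar p+b)^\top w\geq\vartheta-\vartheta^2/2-3\xi=(1-\vartheta)\vartheta$, i.e., $p_t^\top w\geq\pi(h_t)^\top w$. Thus, \eqref{eq:acc} holds in all rounds with probability at least $1-(T+1)\zeta'=1-\zeta/2$.

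\emph{Operations:} We have $1/\vartheta\leq500(1+\sqrt T)$. From $(\vartheta/\nu)\one^\top w_t\leq p_t^\top w_t<1$, we get $B\leq T\nu/\vartheta+r$. The total number of samples is therefore bounded by a number $N_{\mathrm{tot}}$ that is polynomial in $\nu$, $T$, and $\ln(1/\zeta)$. A linear change of coordinates in $\R^r$, which affects neither $\pi$ nor $\W$, achieves $GG^\top=\mathbf{I}$. For $h\in\mathcal{B}$, which includes $h=\one$, the set $\K(h)$ then lies between the centered balls of radii $R_1=\xi$ and $R_2=(\xi+2B)\sqrt\nu$. For such a body, hit-and-run started at the origin is within total variation distance $\epsilon$ of the uniform distribution after a number of steps polynomial in $r$, $R_2/R_1$, and $\ln(1/\epsilon)$~\cite{lv}. With $\epsilon=\zeta/(2N_{\mathrm{tot}})$, all samples can be coupled with exact ones except with probability $\zeta/2$.

\subsection{Proof of Theorem~\ref{thm:cov}}\label{app:cov}
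We give the argument of~\cite{tukey,fraser} in a form that allows for ties. If the sampling procedure is used, we condition on its random numbers, which are independent of the data. In either case, $\sigma_t>\zero$ is a function of $m_1,\dots,m_{t-1}$.

Attach an independent label, uniform on $[0,1]$, to each test case, and pass $\M$ to the algorithm sorted by decreasing label. The sorted list of test cases is again i.i.d., so the distribution of the output does not change. Round $t$ now selects the largest remaining test case in the order $\prec_t$ that compares first the score $s(\cdot,\sigma_t)$ and then the label. Ties in this order have probability zero. Let $\mathcal{C}_0$ be the set of all labeled test cases and
\[
\mathcal{C}_t=\{m\in\mathcal{C}_{t-1}\mid m\prec_t m_t\}.
\]

We claim that, given $m_1,\dots,m_t$, the other $\nm-t$ labeled test cases, taken in their original order, are i.i.d.\ with distribution $\Prob\{\cdot\mid\mathcal{C}_t\}$. This is true for $t=0$. Assume it for $t-1$ and condition on $m_1,\dots,m_{t-1}$, which fixes $\prec_t$. Given the largest element of an i.i.d.\ sample and its position, the other elements are i.i.d.\ and conditioned to be smaller. This is the claim for $t$.

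Under the same conditioning, let $U(m)=\Prob\{m'\prec_t m\mid m'\in\mathcal{C}_{t-1}\}$ and draw $m$ from $\Prob\{\cdot\mid\mathcal{C}_{t-1}\}$. The $j$-th moment of $U(m)$ is the probability that a given one of $j+1$ i.i.d.\ samples is the largest, namely $1/(j+1)$. Hence, $U(m)$ is uniform on $[0,1]$. It follows that $\Prob\{\mathcal{C}_t\}/\Prob\{\mathcal{C}_{t-1}\}=U(m_t)$ is distributed as the maximum of $\nm-t+1$ independent uniform variables, independently of the earlier rounds. The successive ratios of the decreasing order statistics of $\nm$ uniform variables have the same joint distribution. Therefore, $\Prob\{\mathcal{C}_T\}$ is distributed as the $T$-th largest of $\nm$ independent uniform variables. Its mean is $1-T/(\nm+1)$, and it is at least $1-\epsilon$ with the probability on the right of \eqref{eq:tail}.

If $\tilde m\in\mathcal{C}_T$, then $s(\tilde m,\sigma_t)\leq s(m_t,\sigma_t)\leq\lambda_t$ for every $t$. By Lemma~\ref{lem:cert}, all vectors $\lambda_t\sigma_t$, and in particular $\hat\alpha$, lie in $\A^{(\tilde m)}$. Prop.~\ref{prop:contain} gives $\eta\geq\Prob\{\mathcal{C}_T\}$, which proves \eqref{eq:bounds}.

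\subsection{Proof of Corollary~\ref{cor:free}}\label{app:free}
Since $\Cx$ has full column rank, $\{a\mid\|\Cx a\|_1\leq1\}$ is a polytope with the origin in its interior, and its vertices $a_i$ have cost one. Every $a\in\R^{\nx}$ can thus be written as $\sum_i\tau_ia_i$ with $\tau_i\geq0$ and $\sum_i\tau_i=\|\Cx a\|_1$, and then $[-a,a]\subseteq\bigoplus_i\tau_i[-a_i,a_i]$. The same holds for $\Cu$. Every centered zonotope is therefore contained in a zonotope of the vertex template with the same cost. Enlarging the zonotopes preserves the containment in \eqref{eq:A}, because $d^{(m)}$ and $L_j^{(m)}$ do not depend on the template. Hence, the vertex template satisfies Assumption~\ref{ass:feas} and has the smallest value of \eqref{eq:LP} among all templates, for every $\M$. It does not depend on the data, so Thms.~\ref{thm:id} and~\ref{thm:cov} apply.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
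Let $\varphi$ be the support function of the returned zonotope, which is nonnegative and convex, and let $\tau=1/(\nm+1)$. We choose the distribution of the test cases at random; since \eqref{eq:mean} holds for each choice, it also holds on average. Each distribution consists of finitely many types of test cases with fixed probabilities. A type of probability $\tau$ is absent from $\M$ with probability $(1-\tau)^{\nm}\geq1/e$.

\emph{Case $\delta^2>1/32$:} Use the identity template and the evaluation states $\uv_1,\dots,\uv_r$, so that $\gamma=\one$. Let $N=\lceil r/(2+2\delta)\rceil$ and draw $j_1,\dots,j_N$ independently and uniformly from $\{1,\dots,r\}$. Type $l$ is the test case $(\uv_{j_l},1)$ and has probability $\tau$. The remaining probability is assigned to $(\zero,0)$.

If type $l$ is absent, then $J^\ast(\M)\leq N-1$, so $\sum_j\varphi(\uv_j)\leq(1+\delta)(N-1)<r/2$. Fewer than $r/2$ indices $j$ then satisfy $\varphi(\uv_j)\geq1$. Conditionally on this absence, $j_l$ is uniform and independent of $\varphi$, so type $l$ is uncovered with probability at least $1/2$. Summing over $l$ gives $\E\{1-\eta\}\geq N\tau/(2e)$, i.e., $T\geq N/(2e)$. In the present case, $1+\delta\leq64\min\{\delta,\delta^2\}$, so that $T_\delta\leq9\cdot128\,N$, and \eqref{eq:lower} follows.

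\emph{Case $\delta^2\leq1/32$:} Let
\[
D=\Bigl\lfloor\min\Bigl\{\frac r2,\frac1{32\delta^2}\Bigr\}\Bigr\rfloor\geq1,\qquad\mu=\frac1{\sqrt{2D}}\geq4\delta,\qquad N=D(r-D),
\]
and consider the $N$ pairs $(i,j)$ with $1\leq i\leq D<j\leq r$. The template consists of all vectors in $\{-1,1\}^r$, and the evaluation states are $\uv_i\pm\uv_j$ for all pairs. Every generator thus costs $2N$. Draw independent uniform signs $\chi_{ij}$. Type $(i,j)$ is the test case $(\uv_i+\chi_{ij}\uv_j,\,1+\mu)$ and has probability $\tau$. The remaining probability $1-N\tau$ is divided equally among the $D$ \emph{anchors} $(\uv_i,1)$, $i\leq D$.

We first show $J^\ast(\M)\leq2N$ for every choice of the signs. Define a random generator $a$ by drawing $a_{(1)},\dots,a_{(D)}$ as independent uniform signs and setting $a_{(j)}=\operatorname{sign}\sum_{i\leq D}\chi_{ij}a_{(i)}$ for $j>D$, with $\operatorname{sign}0=1$. Let $\alpha$ be the vector of its probabilities, which costs $2N$. The support function of the resulting zonotope is $x\mapsto\E|a^\top x|$. It equals one at the anchors. At $\uv_i+\chi_{ij}\uv_j$, it equals
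\[
1+\E\{\chi_{ij}a_{(i)}a_{(j)}\}=1+\frac1D\,\E\Bigl|\sum\nolimits_{i'\leq D}\chi_{i'j}a_{(i')}\Bigr|\geq1+\mu.
\]
Here, the equality holds by symmetry in $i$, and the inequality holds since a sum of $D$ independent uniform signs has mean absolute value at least $\sqrt{D/2}$~\cite{szarek}. Hence, $\alpha$ covers all types.

For the returned zonotope, let $\bar\varphi_{ij}=\frac12\bigl(\varphi(\uv_i+\uv_j)+\varphi(\uv_i-\uv_j)\bigr)$. Its conservatism is $2\sum\bar\varphi_{ij}$, so that $\sum(\bar\varphi_{ij}-1)\leq\delta N$. Let $X$ be the number of uncovered anchors. Call a pair \emph{safe} if $\varphi(\uv_i\pm\uv_j)\geq1+\mu$ for both signs, and let $Y$ be the number of safe pairs. A safe pair contributes at least $\mu$ to the last sum. Since $\bar\varphi_{ij}\geq\varphi(\uv_i)$ by convexity, any other pair contributes at least $0$ if anchor $i$ is covered and at least $-1$ otherwise. Therefore,
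\[
\mu Y\leq\delta N+XN/D.
\]
Conditionally on type $(i,j)$ being absent, $\chi_{ij}$ is uniform and independent of $\varphi$. This type is thus uncovered with probability at least $\frac12(1/e-\Prob\{(i,j)\text{ is safe}\})$. Adding the anchors and the pairs gives
\[
\E\{1-\eta\}\geq\frac{1-N\tau}{D}\,\E\{X\}+\frac\tau2\Bigl(\frac Ne-\E\{Y\}\Bigr)
\geq\frac{\E\{X\}}{D}\Bigl(1-N\tau-\frac{N\tau}{2\mu}\Bigr)+\frac{N\tau}2\Bigl(\frac1e-\frac\delta\mu\Bigr).
\]
The first bracket on the right is nonnegative, because $N(1+1/(2\mu))\leq\frac{r^2}4(1+\frac{\sqrt r}2)\leq r^3\leq\nm$. With $\delta/\mu\leq1/4$, $N\geq Dr/2$, and $D\geq\min\{r,\delta^{-2}\}/64$, we conclude that
\[
T\geq\frac N2\Bigl(\frac1e-\frac14\Bigr)\geq\frac{r\min\{r,\delta^{-2}\}}{2180}.
\]
Since $r/\delta^2\geq64$, we have $\min\{T_\delta,9r^2\}\leq9.1\,r\min\{r,\delta^{-2}\}$, which proves \eqref{eq:lower}.

\end{document}
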